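# Successive eigenvalue relaxation from an arbitrary initial subspace: convergence estimates and the optimal rate

Claude

*Autonomous unpublished manuscript*

Successive eigenvalue relaxation (SER) computes $m$ eigenvalues of a symmetric positive definite problem $Au=\lambda Bu$ using one residual per step. The convergence estimate of Ovtchinnikov & Xanthis requires all initial Ritz values to lie below the $(m+1)$th eigenvalue. We remove this requirement. If the largest scaled residual is relaxed on each step, then from every initial subspace the Ritz values converge to eigenvalues (not necessarily the smallest ones) at an explicit linear rate. The estimates do not depend on the distances between the eigenvalues being approximated, and they allow the block to split a multiple eigenvalue. Under the original requirement, our rate is the best worst-case rate attainable by any selection rule for SER. We also show that, for a given problem, $O(\log(1/\varepsilon))$ such steps reach the residual tolerance $\varepsilon$, uniformly over all initial subspaces.

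**Keywords:** eigensolvers with preconditioning; subspace iteration; Southwell rule; optimal convergence rate; multiple and clustered eigenvalues

## Prolegomena

The user of a relaxation method must decide where to start and what to relax next. The existing theory of SER asks for a start that is already good, in a sense that involves an unknown eigenvalue. If the block size splits a multiple eigenvalue, no such start exists. The theory then shares the work equally among the eigenvalues, although some need much more of it than others. Our purpose is to free the first decision and to find the best way of making the second.

## 1. Introduction

We consider the problem
$$Au=\lambda Bu \tag{1.1}$$
with symmetric positive definite $A$ and $B$ and eigenvalues $\lambda_0\le\lambda_1\le\cdots$. Any preconditioner is absorbed into $A$ and $B$, and $\kappa$ bounds the condition number of $A$.

SER was introduced by Ovtchinnikov & Xanthis (2001), hereafter OX. It produces subspaces $I^n$ of dimension $m$ with Ritz values $\lambda_i(I^n)$. Theorem 4.1 of OX treats a selection procedure organized in sweeps of $m$ steps, and assumes that
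$$\lambda_{m-1}(I^0)<\lambda_m. \tag{1.2}$$
It states that each sweep reduces the total eigenvalue error by an unspecified factor, which depends on the distances between clusters. It also gives an asymptotic factor per sweep for each cluster. For a simple eigenvalue $\lambda_i$ this is $1-1/K_i$, where $K_i=\kappa/(1-\lambda_i/\lambda_m)$. For larger clusters it contains unspecified constants.

For single-vector iterations, sharp estimates valid between any two consecutive eigenvalues were later found by Knyazev & Neymeyr (2003) and, for preconditioned steepest descent, by Neymeyr (2012). The block version of Neymeyr & Zhou (2014) involves gaps between neighbouring eigenvalues, and so deteriorates in clusters. Cluster robust estimates for block iterations approximating the lowest eigenvalues were obtained by Ovtchinnikov (2006) for sums of errors, and by Zhou & Neymeyr (2019, 2023) for individual errors. These are the results closest to ours. They place conditions on the initial subspace and spend $m$ residuals on each iteration. For the related Davidson methods see Stathopoulos & Saad (1998) and Ovtchinnikov (2003).

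In this paper we assign to every subspace a set of target eigenvalues and prove cluster robust estimates relative to these targets. We select residuals by Southwell's classical rule of relaxing the largest one. Under (1.2), the targets are $\lambda_0,\dots,\lambda_{m-1}$, and the error after $n$ steps is at most $Ce^{-n/T}$ times the initial error, where
$$T=\sum_{i=0}^{m-1}\tau_i,\qquad \frac1{\tau_i}=2\log\frac{K_i+1}{K_i-1},\qquad \frac{K_i-1}{4}\le\tau_i\le\frac{K_i}4 .$$

We show that no selection rule achieves a smaller worst-case $T$. For the sweeps of OX, and for block steepest descent with its residuals counted individually, the corresponding number is at least $m\tau_{m-1}$. If $\lambda_i=i+1$, for example, then
$$T\le\tfrac14\kappa(m+1)(1+\log m),\qquad m\tau_{m-1}\ge\tfrac14\kappa m^2 .$$
Nutini *et al.* (2015) found a similar sum of reciprocals for the Southwell rule in coordinate descent on separable quadratics. The additional difficulty here is that Ritz vectors can rotate rapidly inside a cluster, so there are no fixed coordinates.

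Finally, we prove that the original selection procedure also converges linearly from every initial subspace, although with problem-dependent constants.

## 2. Notation

The operators $A$ and $B$ act in $\mathbb R^N$, $N>m$, and are symmetric positive definite in a scalar product $[\cdot,\cdot]$. We assume that
$$\alpha_0[u,u]\le[Au,u]\le\alpha^0[u,u],\qquad \kappa=\alpha^0/\alpha_0>1.$$
For a subspace $H$ of dimension $m$, let $\lambda_0(H)\le\dots\le\lambda_{m-1}(H)$ be the Ritz values, $u_i$ the Ritz vectors with $[Bu_i,u_j]=\delta_{ij}$, and $r_i=Au_i-\lambda_i(H)Bu_i$ the residuals.

Norms and orthogonality refer to $\langle u,v\rangle=[Au,v]$, in which both $A$ and $M=A^{-1}B$ are symmetric. We put
$$\mu_j=1/\lambda_j,\qquad t_i=1/\lambda_i(H),\qquad x_i=t_i^{1/2}u_i,\qquad s_i=Mx_i-t_ix_i .$$
The $x_i$ are orthonormal, $s_i\perp H$, and $As_i=-t_i^{3/2}r_i$. Residuals are measured by
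$$\varrho_i=\frac{[r_i,r_i]}{\lambda_i(H)^2}=\frac{\langle As_i,s_i\rangle}{t_i}\ge\frac{\alpha_0\|s_i\|^2}{t_i}. \tag{2.1}$$

Given indices $p_0<\dots<p_{m-1}$, we call the eigenvalues $\lambda_{p_i}$ (and their reciprocals) *targets*. Eigenvalues with other indices are *vacant*. Let $\lambda_i^+$ be the smallest vacant eigenvalue strictly greater than $\lambda_{p_i}$, or $\infty$ if there is none, and let $\beta_i=1/\lambda_i^+$. The targets are *admissible* for $H$ if
$$\lambda_i(H)<\lambda_i^+,\qquad 0\le i<m .$$

**Lemma 2.1.** *For every $H$, the recursion*
$$p_m=N,\qquad p_i=\max\{j<p_{i+1}:\lambda_j\le\lambda_i(H)\} \tag{2.2}$$
*defines admissible targets with $\lambda_{p_i}\le\lambda_i(H)$. If $\lambda_{m-1}(H)<\lambda_m$, then $p_i=i$ for $i<m$.*

*Proof.* Since $\lambda_i\le\lambda_i(H)$, downward induction shows that $p_i$ exists and $p_i\ge i$. A vacant index $j>p_i$ satisfies $p_l<j<p_{l+1}$ for some $l\ge i$, so that $\lambda_j>\lambda_l(H)\ge\lambda_i(H)$. In the last assertion $p_{m-1}=m-1$, which determines the other indices. ■

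For given targets and a set $\sigma$ of indices we write
$$e_i=\mu_{p_i}-t_i,\qquad E_\sigma=\sum_{i\in\sigma}e_i,\qquad E=\sum_{i<m}e_i,\qquad E^+=\sum_{i<m}\max\{e_i,0\}.$$
With $q(K)=(K-1)^2/(K+1)^2$, we define
$$K_i=\frac{\kappa}{1-\lambda_{p_i}/\lambda_i^+},\quad q_i=q(K_i),\quad \tau_i=\frac1{\log(1/q_i)},\quad T_\sigma=\sum_{i\in\sigma}\tau_i,\quad T=\sum_{i<m}\tau_i .$$

## 3. The SER method

A step of SER chooses an index $k=k_n$ and takes for $I^{n+1}$ the span of the first $m$ Ritz vectors in $I^n+\operatorname{span}\{r_k\}$. Primes denote quantities after the step. By the minimax principle $t_i'\ge t_i$, so admissible targets remain admissible. The *gain* of the step is $\Delta=\sum_{i<m}(t_i'-t_i)$.

Fix $c\in(0,1]$. We call a step *$\sigma$-dominant* if
$$k\in\sigma,\qquad \varrho_k\ge c\max_{i\in\sigma}\varrho_i,$$
and *dominant* if this holds for $\sigma=\{0,\dots,m-1\}$. Choosing the largest $\varrho_i$ requires no knowledge of the targets, $\alpha_0$ or $\alpha^0$. Allowing $c<1$ covers comparison of the residuals in an equivalent norm.

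We first express a step as a rank-one update. This is a form of the classical connection between bordered matrices and rank-one modifications (cf. Golub 1973).

**Lemma 3.1.** *Let $y\perp H$ be a unit vector, and let $t_0'\ge\dots\ge t_m'>0$ be the Ritz values of $M$ in $H+\operatorname{span}\{y\}$. There is $h\in\mathbb R^m$ such that $t_0',\dots,t_{m-1}'$ are the eigenvalues of $\operatorname{diag}(t_i)+hh^{\mathsf T}$, and*
$$(t_i-t_m')h_i^2=\langle s_i,y\rangle^2,\qquad |h|^2=\Delta=\langle My,y\rangle-t_m' .$$

*Proof.* In the basis $x_0,\dots,x_{m-1},y$, the compression of $M-t_m'$ is the singular positive semidefinite matrix
$$\begin{pmatrix}D&g\\ g^{\mathsf T}&b\end{pmatrix},\qquad D=\operatorname{diag}(t_i-t_m'),\quad g_i=\langle s_i,y\rangle,\quad b=\langle My,y\rangle-t_m' .$$
Put $h_i=g_i/\sqrt{D_{ii}}$ when $D_{ii}>0$. The sum of these $h_i^2$ is at most $b$, and equals $b$ if $D$ is invertible. If $D_{ii}=0$ then $g_i=0$, and we choose the remaining $h_i$ so that $|h|^2=b$. The matrix then equals $W^{\mathsf T}W$ with $W=(D^{1/2},h)$. Its eigenvalues are those of $WW^{\mathsf T}=D+hh^{\mathsf T}$ together with a zero. Taking traces gives $|h|^2=\Delta$. ■

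For a SER step, $y$ is the normalized vector $QAs_k$, where $Q$ is the orthogonal projector onto $H^\perp$. If $s_k=0$, we set $h=0$.

**Corollary 3.2.** *Let $0\le\beta<t_k$ and $Z=t_k-\min\{M,\beta\}$, the minimum being a function of the operator $M$. A SER step with index $k$ satisfies*
$$h_k^2\ge\varrho_k/\alpha^0, \tag{3.1}$$
$$\Big(1+\frac{\Delta}{t_k-\beta}\Big)h_k^2\ge\Big(1-q\Big(\frac{\kappa t_k}{t_k-\beta}\Big)\Big)\langle Z^{-1}s_k,s_k\rangle . \tag{3.2}$$

*Proof.* Let $s=s_k\ne0$. Then
$$t_kh_k^2\ge\langle s,y\rangle^2\ge\langle As,s\rangle^2/\|As\|^2\ge\langle As,s\rangle/\alpha^0,$$
which is (3.1).

The operator $\tilde A=QAQ+\alpha_0(1-Q)$ has its spectrum in $[\alpha_0,\alpha^0]$, and $y$ is collinear with $\tilde As$. The condition number of $\tilde A^{1/2}Z\tilde A^{1/2}$ is at most $K=\kappa t_k/(t_k-\beta)$. The Kantorovich inequality for this operator and the vector $\tilde A^{1/2}s$ gives
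$$\langle s,y\rangle^2\ge(1-q(K))\langle Zy,y\rangle\langle Z^{-1}s,s\rangle .$$
It remains to note that $t_k-t_m'=t_k-\langle My,y\rangle+\Delta\le\langle Zy,y\rangle+\Delta$ and $\langle Zy,y\rangle\ge t_k-\beta$. ■

**Corollary 3.3.** *Let $G$ be a set of consecutive indices. Suppose that, for all $i\in G$, we have $t_j>t_i$ when $j<\min G$ and $t_j'<t_i$ when $\max G<j<m$. Then*
$$\prod_{i\in G}\frac{z-t_i'}{z-t_i}=1-\sum_{i\in G}\frac{w_ih_i^2}{z-t_i},\qquad \sum_{i\in G}(t_i'-t_i)=\sum_{i\in G}w_ih_i^2, \tag{3.3}$$
*where $w_i>0$ and $w_i\ge1-\sum_{j<\min G}(t_j'-t_j)/(t_j-t_i)$.*

*Proof.* For the full index set, the first identity holds with $w_i=1$ by the determinant formula for a rank-one update. Multiply it by $w(z)=\prod_{j\notin G,\,j<m}(z-t_j)/(z-t_j')$. The resulting rational function tends to $1$ at infinity and has poles only at the $t_i$, $i\in G$, where $w$ is regular. Comparing residues gives the first identity with $w_i=w(t_i)$. The factors of $w(t_i)$ with $j>\max G$ are at least $1$, and the others equal $(1+(t_j'-t_j)/(t_j-t_i))^{-1}$. This gives the bounds for $w_i$. Expansion at infinity gives the second identity. ■

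We next bound errors by residuals. The first bound is Lehmann's (see Beattie 1998), summed over the targets. For the use of Lehmann bounds in error estimation see also Ovtchinnikov (2011).

**Lemma 3.4.** *For admissible targets, $E^+\le\sum_{i<m}\|s_i\|^2/(t_i-\beta_i)$.*

*Proof.* Consider the indices $i$ with a given value $\beta_i=\beta$, and let $d$ be their number. No vacant $\mu_j$ lies in $(\beta,\mu_{p_i})$. Hence the numbers $\mu_{p_i}-\beta$ are the $d$ smallest positive eigenvalues $a_1\le\dots\le a_d$ of $M-\beta$.

On the span of the corresponding $x_i$, the forms of $M-\beta$ and $(M-\beta)^2$ have matrices $D=\operatorname{diag}(t_i-\beta)$ and $D^2+S$, where $S$ is the Gram matrix of the $s_i$. Let $\ell_1\le\dots\le\ell_d$ be the eigenvalues of $D+D^{-1/2}SD^{-1/2}$.

If $\ell_j<a_j$, then $(M-\beta)(M-\beta-a_j)$ is negative definite on a subspace of dimension $j$. This is impossible, since it has fewer than $j$ negative eigenvalues. Thus $\ell_j\ge a_j$. Also, $\ell_j$ is at least the $j$th smallest eigenvalue of $D$. These indices therefore contribute at most $\sum_j\ell_j-\operatorname{tr}D=\operatorname{tr}(D^{-1}S)$ to $E^+$. Summing over $\beta$ completes the proof. ■

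The second bound isolates one Ritz vector and involves the same quadratic form as (3.2).

**Lemma 3.5.** *Let $\mu_0=1$ and $t_i-\beta_i\ge\eta>0$ for all $i$. Suppose that $t_k<a\le\mu_{p_k}$. Put $\beta=\beta_k$, $Z=t_k-\min\{M,\beta\}$ and $F=\{j:\beta<\mu_{p_j}<a\}$. Then*
$$1\le\frac{\langle Z^{-1}s_k,s_k\rangle}{a-t_k}+\eta^{-4}\sum_{j\in F}\frac{\|s_j\|^2}{a-t_j}. \tag{3.4}$$

*Proof.* For $j\in F$ we have $\beta_j=\beta$ and $j>k$, so $t_j\le t_k<a$. The operator $M$ has exactly $|F|$ eigenvalues in $(\beta,a)$. Choose a non-zero $x=\sum_{j\in F\cup\{k\}}\xi_jx_j$ orthogonal to their eigenvectors. Then $\langle(M-a)(M-\beta)_+x,x\rangle\ge0$, where the subscript denotes the positive part. Since
$$(M-a)(M-\beta)_+=(M-a)(M-\beta)-V,\qquad V=(a-M)(\beta-M)_+,$$
we obtain
$$\sum_j(t_j-\beta)(a-t_j)\xi_j^2\le\sum_{i,j}W_{ij}\xi_i\xi_j,\qquad W_{ij}=\langle s_i,s_j\rangle-\langle Vx_i,x_j\rangle . \tag{3.5}$$
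Here $W_{ij}=\langle f_{ij}(M)s_i,s_j\rangle$, where $f_{ij}(\mu)=1$ for $\mu>\beta$, and
$$f_{ij}(\mu)=1-\frac{(a-\mu)(\beta-\mu)}{(t_i-\mu)(t_j-\mu)}\qquad\text{for }0<\mu\le\beta .$$
Hence $|W_{ij}|\le\|s_i\|\|s_j\|/\eta$. Since $a>t_k$, we also have $f_{kk}(M)\le(t_k-\beta)Z^{-1}$.

Define non-negative numbers $v_j$ by
$$v_k^2=(t_k-\beta)\langle Z^{-1}s_k,s_k\rangle\ge\eta\|s_k\|^2,\qquad v_j^2=\eta^{-3}\|s_j\|^2\quad(j\in F).$$
Then $W_{kk}\le v_k^2$, and $|W_{ij}|\le v_iv_j$ for all other entries. The right-hand side of (3.5) is thus at most $(\sum_j v_j|\xi_j|)^2$. The Cauchy–Schwarz inequality gives $1\le\sum_jv_j^2/((t_j-\beta)(a-t_j))$, which implies (3.4). ■

## 4. Convergence estimates

Our main result follows. By lemma 2.1, its first two parts apply to every initial subspace.

**Theorem 4.1.** *Fix any targets admissible for $I^0$, and put*
$$\eta=\lambda_0\min_{i<m}\big(\min\{t_i(I^0),\mu_{p_i}\}-\beta_i\big)>0 .$$

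(i) *Every dominant step satisfies*
$$E(I^{n+1})\le E(I^n)-\frac c\kappa\Big(\sum_{i<m}\frac1{1-\lambda_i(I^n)/\lambda_i^+}\Big)^{-1}E^+(I^n). \tag{4.1}$$

(ii) *If all steps are dominant and $E(I^0)\ge0$, then for all $n$*
$$E(I^n)\le Ce^{-n/T}E(I^0), \tag{4.2}$$
*where $C$ depends only on $m$, $\kappa$, $c$ and $\eta$.*

(iii) *Suppose that $p_i=i$. Let $\sigma$ be a set of consecutive indices with $\lambda_0|\mu_i-\mu_j|\ge\delta>0$ for $i\in\sigma$, $j\notin\sigma$, $j<m$. Suppose that, for some $L$ and all $n$, at least $\sqrt n-L$ of the first $n$ steps are dominant. If $n_\sigma$ of the first $n$ steps are $\sigma$-dominant, then*
$$E_\sigma(I^n)\le Ce^{-n_\sigma/T_\sigma}E_\sigma(I^0), \tag{4.3}$$
*where $C$ depends only on $m$, $\kappa$, $c$, $\eta$, $\delta$ and $L$.*

*Proof.* By lemma 3.4, (2.1) and (3.1), a dominant step satisfies
$$E^+\le\frac{\max_i\varrho_i}{\alpha_0}\sum_i\frac{t_i}{t_i-\beta_i}\le\frac{\kappa\Delta}{c}\sum_i\frac{t_i}{t_i-\beta_i}.$$
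This proves (i).

We prove (ii) and (iii) together, taking $\sigma=\{0,\dots,m-1\}$ and $\delta=1$ in (ii). The idea is that a gap between targets is comparable with the error for only a bounded number of $\sigma$-dominant steps. On the other steps the targets fall into separated groups, each of which behaves like one multiple eigenvalue.

Scale $B$ so that $\mu_0=1$. The letter $C$ denotes various constants with the stated dependence. Fix $n$ with $E_\sigma(I^n)>0$, since otherwise there is nothing to prove. The quantity $E^-=E^+-E$ is non-decreasing along the iteration, and vanishes in (iii). Until stage 5 we assume that
$$E^-(I^n)\le E_\sigma(I^n). \tag{4.4}$$
We consider only steps $\nu<n$, and quantities without an argument refer to $I^\nu$.

*Stage 1: reduction to small errors.* By (4.4), both $|e_i|$ and $|e_i'|$ are at most $2E_\sigma$ for $i\in\sigma$, and at most $2E$ for all $i$. Moreover,
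$$\sum_{i\in\sigma}(t_i'-t_i)\le E_\sigma\le E,\qquad \Delta\le E,\qquad \sum_{i<m}\|s_i\|^2\le CE . \tag{4.5}$$
In (ii), the last inequality follows from $\|s_i\|^2\le\kappa\Delta/c$. In (iii), apply lemma 3.1 with $y=s_i/\|s_i\|$. The resulting gain is at least $\|s_i\|^2$, and is at most $E$ by the minimax principle.

By (i), each dominant step multiplies $E$ by at most $1-c\eta/(m\kappa)$. Since $E(I^0)\le m$, in both cases
$$\sum_{\nu<n}E(I^\nu)\le C. \tag{4.6}$$
After discarding at most $C$ initial steps, we may therefore assume that $E$ is below any prescribed positive constant with the stated dependence. In particular, $E<\eta$ and $E\le\delta/8$.

*Stage 2: a rough estimate for $\sigma$.* Consider a $\sigma$-dominant step with index $k$. For $i\in\sigma$ with $e_i>0$, apply lemma 3.5 to the index $i$ with $a=\mu_{p_i}$. The terms with $j\notin\sigma$ have denominators at least $\delta/2$. By (4.5), their total is at most $1/2$ when $E$ is small. The other denominators are at least $e_i$. Hence $e_i\le C\sum_{j\in\sigma}\|s_j\|^2$.

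Dominance and (3.1) give $\sum_{j\in\sigma}\|s_j\|^2\le Ch_k^2$. Corollary 3.3 with $G=\sigma$ gives $h_k^2\le2(E_\sigma-E_\sigma')$. Thus
$$E_\sigma\le Ch_k^2,\qquad \sum_{j\in\sigma}\|s_j\|^2\le CE_\sigma,\qquad E_\sigma'\le(1-1/C)E_\sigma . \tag{4.7}$$

*Stage 3: separation of scales.* Consider the gaps $\mu_{p_i}-\mu_{p_{i+1}}$ with $i,i+1\in\sigma$. Discard the steps on which some gap lies in $[E_\sigma,8E_\sigma)$. By (4.7), at most $C$ of them are $\sigma$-dominant.

On the remaining steps each gap is either *narrow* (less than $E_\sigma$) or *wide* (at least $8E_\sigma$). Since $E_\sigma$ is monotone, these steps form at most $m$ intervals, called *phases*, on each of which the classification is fixed.

Fix a phase. Let $\overline E$ and $\underline E$ be the values of $E_\sigma$ before its first and last steps. Let $\gamma$ be the smallest wide gap, or $\infty$ if there is none. Put
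$$\omega=E+E_\sigma/\gamma+\underline E/E_\sigma .$$
By (4.6) and the geometric decay in (4.7), the sum of $\omega$ over the $\sigma$-dominant steps of the phase is at most $C$.

Cut $\sigma$ into groups at the wide gaps. Within a group $G$, the targets differ by at most $(m-1)\underline E$. They also share one value $\beta_i=\beta$: if $\beta_i\ne\beta_{i+1}$, then $\mu_{p_{i+1}}\le\beta_i$, and the gap is at least $\eta$.

*Stage 4: the sharp estimate in a group.* Let $a=\min_{i\in G}\mu_{p_i}$ and $q_G=\min_{i\in G}q_i$, and put
$$z=a+(m+1)\underline E,\qquad \Pi=\prod_{i\in G}(z-t_i).$$
By (4.4), $e_i\ge-\underline E$ throughout the phase, including after its last step. Hence, throughout,
$$\underline E\le z-t_i\le(m+3)\overline E,\qquad i\in G, \tag{4.8}$$
and no step of the phase increases $\Pi$.

Consider a $\sigma$-dominant step with $k\in G$. If $t_k<a$, apply lemma 3.5. The denominators $a-t_j$ are at least $\gamma/2$ for $j\in F\cap\sigma$, and at least $\delta/2$ for $j\in F\setminus\sigma$. Using (4.5), (4.7) and $a-t_k\le2E_\sigma$, we find
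$$a-t_k\le\langle Z^{-1}s_k,s_k\rangle+C\omega E_\sigma .$$
This is also true, trivially, if $t_k\ge a$.

On $[\beta+\eta,1]$, the function $t\mapsto q(\kappa t/(t-\beta))$ has Lipschitz constant at most $C$ and takes values in $[q(\kappa),q(\kappa/\eta)]\subset(0,1)$. Its value at $t_k$ therefore differs from $q_G$ by at most $CE$, and (3.2) gives
$$\langle Z^{-1}s_k,s_k\rangle\le(1+C\omega)\frac{h_k^2}{1-q_G}.$$
Since $z-a\le C\omega E_\sigma$ and $E_\sigma\le Ch_k^2$, it follows that
$$z-t_k\le(1+C\omega)\frac{h_k^2}{1-q_G}.$$

The values $t_i$, $i\in G$, are separated from $t_j$ and $t_j'$ by at least $\gamma/2$ for $j\in\sigma\setminus G$, and by at least $\delta/2$ for $j\notin\sigma$. Corollary 3.3 thus applies, with $w_k\ge1-C\omega$ by (4.5), and yields
$$\frac{\Pi'}{\Pi}\le1-\frac{w_kh_k^2}{z-t_k}\le q_G+C\omega\le q_Ge^{C\omega}.$$

Let $n_G$ be the number of such steps in the phase. Multiplying these inequalities and using (4.8), we obtain
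$$n_G\log(1/q_G)\le|G|\log(\overline E/\underline E)+C,$$
and hence $n_G\le T_G\log(\overline E/\underline E)+C$. Summing over groups and phases, and restoring the discarded steps, gives
$$n_\sigma\le T_\sigma\log\frac{E_\sigma(I^0)}{E_\sigma(I^n)}+C .$$
Since $T_\sigma\ge1/\log(1/q(\kappa))$, this proves (4.3), and also (4.2) under (4.4).

*Stage 5: removal of (4.4).* In (ii), suppose that $0<E(I^n)<E^-(I^n)$. Let $n'$ be the first index with $E(I^{n'})<E^-(I^{n'})$. For $n'\le\nu<n$ we have $E^+(I^\nu)\ge E^-(I^\nu)>E(I^{n'})$. By (i), each of these steps lowers $E$ by at least $E(I^{n'})/C$, so $n-n'\le C$. Now (4.2) follows by monotonicity from the estimate at $n'-1$, or directly if $n'=0$. ■

**Corollary 4.2.** *Let all steps be dominant. For every $I^0$ there are indices $p_0<\dots<p_{m-1}$ such that*
$$0\le\lambda_i(I^n)-\lambda_{p_i}=O(e^{-n/T}),$$
*where $T$ corresponds to these targets and the implied constant depends on the run.*

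*Proof.* By downward induction on $i$, the indices (2.2) for $H=I^n$ are non-increasing in $n$. They are therefore constant from some $n_0$ onwards, and the corresponding errors are non-negative. Apply theorem 4.1(ii) starting from $I^{n_0}$. ■

**Remark 4.3.** Under (1.2), the errors $e_i$ and $\lambda_i(I^n)-\lambda_i$ differ by a factor between $\lambda_0^2$ and $\lambda_m^2$. Parts (i) and (ii) then correspond to the estimate of OX for the total error, with no dependence on distances between clusters. Part (iii) corresponds to their estimate for one cluster. The factor for $|\sigma|$ steps that are $\sigma$-dominant is $e^{-|\sigma|/T_\sigma}\le\max_{i\in\sigma}q_i$, with no penalty for the cluster size.

The index $n_0$ above is not known in advance. The next estimate covers the whole run, including passages near unwanted invariant subspaces.

**Theorem 4.4.** *For any $I^0$ and $\varepsilon>0$, the number of dominant steps on which $\max_i\varrho_i\ge\alpha_0\varepsilon$ is at most*
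$$4\Big(1+\frac\kappa c\Big)\sum_{j:\,\delta_j>0}\frac{m_j}{\delta_j}\log\Big(1+\frac{\delta_j^2}{\lambda_j\varepsilon}\Big),$$
*where $\delta_j=1-\lambda_j/\lambda_{j+1}$, and $m_j\le m$ counts the indices $i\le\min\{j,m-1\}$ with $\lambda_i(I^0)>\lambda_j$.*

*Proof.* Define $\psi(t)=(\mu_j-t)(t-\mu_{j+1})/\mu_j$ on each interval $[\mu_{j+1},\mu_j]$. This function has Lipschitz constant at most $1$. Temple's argument, namely $(M-\mu_j)(M-\mu_{j+1})\ge0$, gives
$$\psi(t_i)\le\|s_i\|^2/t_i\le\varrho_i/\alpha_0 . \tag{4.9}$$
On a counted step, (3.1) shows that $\max\{\varepsilon,\psi\}\le(1+\kappa/c)\Delta$ on every interval $[t_i,t_i']$. Hence
$$\sum_{i<m}\int_{t_i}^{t_i'}\frac{dt}{\max\{\varepsilon,\psi(t)\}}\ge\frac1{1+\kappa/c}.$$
At most $m_j$ of the monotone sequences $t_i(I^n)$ can traverse any part of $(\mu_{j+1},\mu_j)$. There $\psi(t)$ is at least $\delta_j/2$ times the distance from $t$ to the nearer endpoint. The integral over this interval is thus at most
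$$\frac4{\delta_j}\int_0^{Y}\frac{dy}{\max\{1,y\}}\le\frac4{\delta_j}\log(1+4Y),\qquad Y=\frac{\delta_j^2\mu_j}{4\varepsilon}.$$
Summation over the steps completes the proof. ■

For comparison, the summability of residuals in corollary 3.3 of OX gives a bound of order $1/\varepsilon$.

We now show that, under (1.2), neither $T$ nor $T_\sigma$ can be reduced by any choice of the indices $k_n$. The construction uses the classical zigzag of steepest descent.

**Theorem 4.5.** *Let $\kappa>1$ and $0<\lambda_0<\dots<\lambda_m$. Let $\tau_i$ correspond to $p_i=i$, and let $0<\tilde\tau_i<\tau_i$. There is a problem (1.1) of order $3m$, with these smallest eigenvalues and this $\kappa$, and a subspace $I^0$ satisfying (1.2) with all $e_i(I^0)>0$, which has the following property. For every sequence $k_0,k_1,\dots$ and every non-empty $\sigma$,*
$$E_\sigma(I^n)\ge\exp\Big(-\frac{\sum_{i\in\sigma}n_i}{\sum_{i\in\sigma}\tilde\tau_i}\Big)\min_{i\in\sigma}e_i(I^0),$$
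*where $n_i$ counts the occurrences of $i$ among $k_0,\dots,k_{n-1}$.*

*Proof.* Take the direct sum of $m$ blocks, the $i$th having
$$A=\operatorname{diag}(1,1,\kappa),\qquad M=\operatorname{diag}(\mu_i,\mu_m,b),\qquad 0<b<\mu_m .$$
Let $I^0$ be spanned by one vector from each block, with $t_i\in(\mu_{i+1},\mu_i)$. A step with index $i$ adds a vector in block $i$. The second Ritz value of $M$ in that block is at most $\mu_m$ and is discarded. The blocks therefore evolve independently.

In orthonormal coordinates, write the current vector of block $i$ as $(1,y_1,y_2)$, and put
$$z=\big(\sqrt{\mu_i-\mu_m}\,y_1,\ \sqrt{\mu_i-b}\,y_2\big),\qquad K=\frac{\kappa(\mu_i-b)}{\mu_i-\mu_m},\qquad \xi=\frac{Kz_2^2}{z_1^2}.$$
Then $e_i=|z|^2/(1+|y|^2)$. Eliminating the first component of the residual shows that the step minimizes this expression along the line through $z$ with direction $(z_1,\hat Kz_2)$, where $\hat K=K-(\kappa-1)e_i/(\mu_i-\mu_m)$. The stationarity condition gives
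$$z'=\frac{(K-1)z_1z_2}{z_1^2+K^2z_2^2}\,(Kz_2,-z_1)+O(|z|^3).$$
Thus, uniformly for $1/2\le\xi\le2$,
$$\log\xi'=-\log\xi+O(e_i),\qquad \frac{e_i'}{e_i}=\frac{(K-1)^2\xi}{(K+\xi)(1+K\xi)}+O(e_i).$$
The last fraction has its maximum $q(K)<1$ at $\xi=1$.

Start with $\xi=1$ and small $e_i(I^0)$. By induction, the errors decay geometrically over the steps in this block, and $|\log\xi|=O(e_i(I^0))$ on all of them. Hence every ratio $e_i'/e_i$ equals $q(K)+O(e_i(I^0))$.

As $b\to0$ we have $K\to K_i$. Choosing first $b$ and then the initial errors small, we obtain $e_i(I^n)\ge e^{-n_i/\tilde\tau_i}e_i(I^0)$. Finally, some $i\in\sigma$ satisfies $n_i/\tilde\tau_i\le\sum_{j\in\sigma}n_j/\sum_{j\in\sigma}\tilde\tau_j$. ■

The procedure of OX selects, on step $k=0,\dots,m-1$ of a sweep, the vector among $x_0,\dots,x_k$ that is farthest from the span of those already selected in that sweep. In the above example it visits each block once per sweep, as does an iteration of block steepest descent. Taking $\sigma=\{m-1\}$ gives the lower bound $m\tau_{m-1}$ quoted in §1. This procedure, too, does not need (1.2) for linear convergence.

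**Theorem 4.6.** *With the selection procedure of OX and any $I^0$, the Ritz values converge to eigenvalues $\hat\lambda_i$. There is $\theta<1$, depending on the problem and the run, such that for all sufficiently large $l$*
$$\sum_{i<m}\big(\lambda_i(I^{(l+1)m})-\hat\lambda_i\big)\le\theta\sum_{i<m}\big(\lambda_i(I^{lm})-\hat\lambda_i\big).$$

*Proof.* Let $\Gamma$ be the total gain of a sweep, and let $v_0,\dots,v_{m-1}$ be the selected unit vectors. On step $k$ there are $k+1$ orthonormal candidates, so the squared distance from $v_k$ to the span of its predecessors is at least $1/(k+1)$. The Gram determinant of the $v_k$ is thus at least $1/m!$.

Suppose that step $k$ selects the index $i$, and that $\gamma=t_{j-1}-t_j>2\Gamma$ for some $j$ with $i<j\le k$. This gap is at least $\gamma/2$ throughout the sweep. If a step turns $\operatorname{span}\{x_0,\dots,x_{j-1}\}$ through the largest principal angle $\varphi$, expansion in the Ritz vectors of the enlarged subspace gives
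$$(t_{j-1}'-t_j')\sin^2\varphi\le\sum_{r<j}(t_r'-t_r)\le\Gamma .$$
Hence the $j+1$ vectors $v_0,\dots,v_{j-1},v_k$ lie within $m\sqrt{2\Gamma/\gamma}$ of one subspace of dimension $j$. The determinant bound forces $\gamma\le C_m\Gamma$, with $C_m\ge2$ depending only on $m$.

In all cases, therefore, $t_i-t_k\le mC_m\Gamma$. By (3.1) and (4.9), $\psi(t_i)\le\kappa\Gamma$. The Lipschitz property now gives $\psi(t_k)\le C\Gamma$ at the beginning of the sweep, for every $k$.

Since $\Gamma\to0$, the limit $\hat t_k$ of $t_k$ is an eigenvalue of $M$. Near it, $\psi(t_k)$ is at least a fixed positive multiple of $\hat t_k-t_k$. Each late sweep thus gains a fixed fraction of the total remaining error. The same holds for the reciprocals, because $t\mapsto1/t$ is bi-Lipschitz on $[\mu_{N-1},\mu_0]$. ■

## 5. Example

OX test SER with $m=35$ on Rayleigh–Ritz discretizations of an elliptic problem whose eigenvalues are $i^2+j^2+\frac1{16}$, $i\ge1$, $j\ge0$. One may take $\kappa=e^{\pi/2}$ for all these discretizations. Exactly 36 pairs satisfy $i^2+j^2\le45$, and for the differential problem
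$$\lambda_{33}=41\tfrac1{16},\qquad \lambda_{34}=\lambda_{35}=45\tfrac1{16},\qquad \lambda_{36}=49\tfrac1{16}.$$
The block therefore splits a double eigenvalue. The discrete gap $\lambda_m-\lambda_{m-1}$ tends to zero under refinement, so (1.2) cannot hold with a uniform margin.

Take instead the target indices $0,\dots,33,35$, and suppose that $\lambda_{33}(I^0)\le44$ and $\lambda_{34}(I^0)\le48$. For all sufficiently fine discretizations these targets are admissible, and $\eta$ is bounded away from zero. If all steps are dominant, theorem 4.1(ii) gives, for the discrete eigenvalues,
$$\sum_{i=0}^{34}\Big(\frac1{\lambda_i}-\frac1{\lambda_i(I^n)}\Big)\le Ce^{-n/T}+\Big(\frac1{\lambda_{34}}-\frac1{\lambda_{35}}\Big).$$
(If $E(I^0)<0$, this holds by monotonicity.) Both $C$ and $T$ are bounded independently of the discretization. The last term does not exceed the discretization error in $1/\lambda_{35}$. Thus SER with dominant steps converges at a uniform rate down to the level of that error.

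## Epilegomena

Condition (1.2) is one instance of admissibility, and every subspace has admissible targets. With dominant steps, the cost of reducing the error is the sum of the steepest descent costs of the individual targets, each determined by the next vacant eigenvalue.

The results have three limitations. Convergence to the smallest eigenvalues cannot be promised from every start, since SER leaves each invariant subspace fixed. The constants in (4.2) and (4.3) are uniform but have not been evaluated, whereas (4.1) and theorem 4.4 are fully explicit. Finally, optimality is proved under (1.2) and among selection rules for SER; it does not concern methods that retain earlier search directions.

## References

- Beattie, C. 1998 Harmonic Ritz and Lehmann bounds. *Electron. Trans. Numer. Analysis* **7**, 18–39.
- Golub, G. H. 1973 Some modified matrix eigenvalue problems. *SIAM Rev.* **15**, 318–334.
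- Knyazev, A. V. & Neymeyr, K. 2003 A geometric theory for preconditioned inverse iteration. III. A short and sharp convergence estimate for generalized eigenvalue problems. *Linear Algebra Appl.* **358**, 95–114.
- Neymeyr, K. 2012 A geometric convergence theory for the preconditioned steepest descent iteration. *SIAM J. Numer. Analysis* **50**, 3188–3207.
- Neymeyr, K. & Zhou, M. 2014 The block preconditioned steepest descent iteration for elliptic operator eigenvalue problems. *Electron. Trans. Numer. Analysis* **41**, 93–108.
- Nutini, J., Schmidt, M., Laradji, I. H., Friedlander, M. & Koepke, H. 2015 Coordinate descent converges faster with the Gauss–Southwell rule than random selection. arXiv:1506.00552.
- Ovtchinnikov, E. 2003 Convergence estimates for the generalized Davidson method for symmetric eigenvalue problems. II. The subspace acceleration. *SIAM J. Numer. Analysis* **41**, 272–286.
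- Ovtchinnikov, E. 2006 Cluster robustness of preconditioned gradient subspace iteration eigensolvers. *Linear Algebra Appl.* **415**, 140–166.
- Ovtchinnikov, E. E. 2011 Lehmann bounds and eigenvalue error estimation. *SIAM J. Numer. Analysis* **49**, 2078–2102.
- Ovtchinnikov, E. E. & Xanthis, L. S. 2001 Successive eigenvalue relaxation: a new method for the generalized eigenvalue problem and convergence estimates. *Proc. R. Soc. Lond.* A **457**, 441–451.
- Stathopoulos, A. & Saad, Y. 1998 Restarting techniques for the (Jacobi–)Davidson symmetric eigenvalue methods. *Electron. Trans. Numer. Analysis* **7**, 163–181.
- Zhou, M. & Neymeyr, K. 2019 Cluster robust estimates for block gradient-type eigensolvers. *Math. Comput.* **88**, 2737–2765.
- Zhou, M. & Neymeyr, K. 2023 Convergence rates of individual Ritz values in block preconditioned gradient-type eigensolvers. *Electron. Trans. Numer. Analysis* **58**, 597–620.
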